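# Comparison of two GI/M/1/n loss systems as n varies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two renewal inputs with finite mean interarrival times are offered to identical exponential servers, and for each buffer size $n$ one records which input has the greater loss probability. We describe all sequences of outcomes that can occur. The only restriction is an integral condition on the ties and reversals, with critical density $1/2$. The same condition tells which sets of buffer sizes determine the input: the even sizes do, and the multiples of three do not. For phase-type inputs the determining sets obey an arithmetic criterion instead. If two interarrival distribution functions cross once, their loss probabilities cross at most once, whereas two crossings can produce infinitely many. Apart from finitely many initial terms, the description of the outcomes extends to any number of servers.

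## 1. Introduction

Let a renewal stream of customers arrive at one exponential server with room for $n\ge1$ customers, counting the one in service. The mean service time is the unit of time. By an *input* we mean an interarrival distribution function $A$ with $A(0)=0$ and finite mean. Put
$$\bar A=1-A,\qquad \alpha(s)=\int_0^\infty e^{-sx}dA(x),\qquad \psi_A(s)=s-1+\alpha(s).$$
Let $p_n(A)$ be the stationary loss probability and $Q_n(A)=1/p_n(A)$. Miyazawa's formula [14], in the form given by Abramov [1], says that for small $|z|$
$$\sum_{n\ge1}Q_n(A)z^{n-1}=\frac1{\alpha(1-z)-z}=\frac1{\psi_A(1-z)}.\tag{1.1}$$

Two kinds of results are available for comparing inputs. The asymptotic theorems of Choi and Kim [7], Choi et al. [8] and Abramov [1] decide which input is better for large $n$, provided the constants in the asymptotic formulas differ. The convex order theorems of Miyazawa [14] and Miyazawa and Shanthikumar [15] give conditions under which one input is at least as good for every $n$. We ask what can happen in general. How often can the better input become the worse one as the buffer grows, and how often can different inputs have equal losses?

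Call $\varepsilon_n=\operatorname{sign}(p_n(A)-p_n(B))$, $n\ge1$, the *pattern* of the pair $(A,B)$. By (1.1), it vanishes identically only if $A=B$. For any nonzero sequence $\varepsilon$ with values in $\{-1,0,1\}$, the set $Z(\varepsilon)$ of *nodes* consists of

- the integers $n$ with $\varepsilon_n=0$;
- the points $n+\frac12$, where $n<n'$ are successive indices of nonzero terms and $\varepsilon_n\varepsilon_{n'}=(-1)^{n'-n}$.

When there are no ties, the nodes simply mark the reversals. For a locally finite sequence $\Lambda$ in $[1,\infty)$ put
$$\Psi_\Lambda(r)=\exp\Big(2\sum_{\xi\in\Lambda,\ \xi\le r}\frac1\xi\Big).$$
We call $\Lambda$ *thin* if
$$\int_1^\infty\frac{\Psi_\Lambda(r)}{r^2}\,dr<\infty,\tag{1.2}$$
and *thick* otherwise. A set of density below $1/2$ is thin, a set of density above $1/2$ is thick, and the even numbers are thick.

Our main theorem states that a nonzero sequence is a pattern if and only if its node set is thin. Thus two inputs can exchange the lead at every third buffer place, but not at every second one. The approach is to continue $Q_n$ analytically in $n$, which brings in a completeness theorem of Fuchs [9], and to show that the resulting analytic perturbations of the $M/M/1/n$ loss sequence come from genuine inputs.

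For further asymptotic results see Abramov [2], [3], Kim and Choi [12] and Whitt [20]. For other comparison and characterization problems with finite buffers see Whitt [19] and Peköz et al. [17]. The practical side of our question is whether a comparison made at some buffer sizes can be trusted at others.

## 2. Auxiliary results. Zeros of transforms and construction of inputs

Lemmas 2.1–2.4 concern analytic functions, and Lemmas 2.5–2.7 concern the queue. Throughout, $u=\operatorname{Re}w$, the constants $C,K$ may change from line to line, and $\hat h$ is the Laplace transform of $h$. If $|h(x)|\le Ce^{cx}$ with $c<1$, we write
$$\langle h\rangle_n=\int_0^\infty\frac{x^{n-1}e^{-x}}{(n-1)!}h(x)\,dx,\qquad\text{so that}\qquad\sum_{n\ge1}\langle h\rangle_nz^{n-1}=\hat h(1-z)\tag{2.1}$$
for small $|z|$. Let $\mathcal H_\kappa$ be the space of real $h\in C^3[0,\infty)$ with $h(0)=h'(0)=h''(0)=0$ and $h^{(j)}(x)=O(e^{-\kappa x})$ for $0\le j\le3$.

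By partial summation, if the counting functions of two sequences differ by a bounded amount, their functions $\Psi$ agree up to bounded factors.

**Lemma 2.1** (Fuchs [9]; see also [6]). *Let $1\le\xi_1<\xi_2<\cdots$ and $\inf_k(\xi_{k+1}-\xi_k)>0$. The functions $e^{-x}x^{\xi_k}$ are complete in $L^2(0,\infty)$ if and only if $(\xi_k)$ is thick.*

The next estimates go back to Fuchs [9], [10] for separated sequences. We prove them because we need repeated points.

**Lemma 2.2.** *Let $\Lambda$ be a sequence in $[1,\infty)$, repetitions allowed, with at most four terms in any closed interval of length one. The product*
$$H_\Lambda(w)=\prod_{\xi\in\Lambda}\frac{\xi-w}{\xi+w}\,e^{2w/\xi}$$
*is analytic for $u>0$, has zero sequence $\Lambda$, and satisfies $|H_\Lambda(w)|\le(K\Psi_\Lambda(|w|))^u$. If $\operatorname{dist}(w,\Lambda)\ge1/16$, then also $|H_\Lambda(w)|\ge(\Psi_\Lambda(|w|)/K)^u$.*

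**Proof.** The factors are $1+O(\xi^{-2})$ locally uniformly, so the product converges. Put $r=|w|$. Since $|\xi+w|^2-|\xi-w|^2=4\xi u$,
$$-\frac{2\xi u}{|\xi-w|^2}\le\log\Big|\frac{\xi-w}{\xi+w}\Big|\le-\frac{2\xi u}{|\xi+w|^2}.\tag{2.2}$$
For $\xi>2r$ both bounds equal $-2u/\xi+O(ur/\xi^2)$. These factors therefore contribute $O(u)$ to $\log|H_\Lambda|$.

There are $O(r)$ terms $\xi\le2r$, and none if $r<1/2$. Their exponentials contribute $u\log\Psi_\Lambda(2r)=u\log\Psi_\Lambda(r)+O(u)$. Their fractions have modulus at most one, which proves the upper bound.

For the lower bound we need $\sum_{\xi\le2r}\log|(\xi+w)/(\xi-w)|=O(u)$. If $u\le r/2$, then $|\xi-w|\ge r/2$, and by (2.2) each term is at most $16u/r$. If $u>r/2$, use $|\xi+w|\le3r$ and $|\xi-w|\ge\max(|\xi-u|,1/16)$. The sum is then at most
$$8\log(48r)+8\sum_{1\le j\le2r}\log(3r/j)=O(r)=O(u).\qquad∎$$

Let $\mathcal M$ be the class of functions analytic for $u>0$, real on the real axis, and bounded in modulus by $C(K(1+u))^u$ for some $C,K$.

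**Lemma 2.3.** *For $G\in\mathcal M$ there are $\kappa_0>0$ and a real $g\in C^\infty(0,\infty)$ such that*
$$\int_0^\infty x^{w-1}g(x)\,dx=G(w)e^{-\sqrt w}\quad(u>0),\qquad|x^jg^{(j)}(x)|\le C_je^{-\kappa_0x}\quad(j\ge0).$$

**Proof.** Put
$$g(x)=\frac1{2\pi i}\int_{u-i\infty}^{u+i\infty}G(w)e^{-\sqrt w}x^{-w}dw.$$
Since $|e^{-\sqrt w}|\le e^{-\sqrt{|w|/2}}$, the integral does not depend on $u>0$. Differentiation gives $|x^jg^{(j)}(x)|\le C_j(K(1+u)/x)^u$, with $C_j$ independent of $u$. Take $u=x/(eK)-1$ if $x>eK$, and let $u\downarrow0$ otherwise. This gives the bounds with $\kappa_0=1/(eK)$. The integral identity is Fourier inversion. ∎

**Lemma 2.4.** *(a) Let $h$ be real and measurable, with $|h(x)|\le Ce^{cx}$ for some $c<1$. If $\varepsilon_n=\operatorname{sign}\langle h\rangle_n$ is not identically zero, then $Z(\varepsilon)$ is thin.*

*(b) Let $Z\subset\{1,\frac32,2,\frac52,\dots\}$ be thin and $\kappa>0$. There is a real analytic function $\Phi$ on $(0,\infty)$, with simple zeros at the points of $Z$ and no other zeros, and a linear map $P\mapsto h_P$ from real polynomials to $\mathcal H_\kappa$, such that*
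$$\langle h_P\rangle_n=P(n)\Phi(n),\qquad n\ge1.$$

**Proof.** (a) Put $F(w)=\int_0^\infty x^{w-1}e^{-x}h(x)dx$. Then $F\not\equiv0$, and $F(w+1)\in\mathcal M$ because $|F(w+1)|\le C\Gamma(u+1)(1-c)^{-u-1}$.

Every integer node is a zero of $F$. Consider a node $n+\frac12$, with $n'$ as in its definition. The number of zeros of $F$ in $(n,n')$, counted with multiplicity, has the parity of $n'-n$. The integers account for $n'-n-1$ of them, so there is an additional zero, possibly a repeated one. Replace the node by this zero.

We obtain a sequence $Z'$ of zeros of $F$, none listed more often than its multiplicity. The intervals $(n,n')$ are disjoint. Hence $Z'$ has at most four terms in a closed unit interval, and its counting function differs from that of $Z(\varepsilon)$ by at most one.

Let $\Lambda$ and $\Lambda'$ consist of the terms of $Z(\varepsilon)-1$ and $Z'-1$, respectively, that lie in $[1,\infty)$. The function
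$$G(w)=F(w+1)\frac{H_\Lambda(w)}{H_{\Lambda'}(w)}$$
is analytic for $u>0$, vanishes on $\Lambda$, and is not identically zero. By Lemma 2.2 it satisfies the bound defining $\mathcal M$ outside the discs of radius $1/16$ about the points of $\Lambda'$. Each component of the union of these discs contains at most four of them, and so has diameter at most $1/2$. The maximum principle extends the bound into the discs, with larger constants. Thus $G\in\mathcal M$.

Take $g$ from Lemma 2.3. The nonzero function $e^xg(2x/\kappa_0)\in L^2(0,\infty)$ is orthogonal to $e^{-x}x^{\xi-1}$ for all $\xi\in\Lambda$ with $\xi\ge2$. If $Z(\varepsilon)$ were thick, these exponents would form a thick separated sequence, contrary to Lemma 2.1.

(b) Put $\Lambda=Z+4$. By (1.2), the Poisson integral in the half-plane $u>0$ of the boundary function $2\Psi_\Lambda(|t|)$ converges. By symmetry it is the real part of an analytic function $\Omega$ that is real on the real axis. The harmonic measure of $\{it:|t|\ge|w|\}$ at $w$ equals $1/2$, so $\operatorname{Re}\Omega(w)\ge\Psi_\Lambda(|w|)$. Consequently $G=H_\Lambda e^{-\Omega}$ satisfies
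$$|G(w)|\le\sup_{y>0}(Ky)^ue^{-y}=(Ku/e)^u,$$
and $G\in\mathcal M$.

Take $g$ from Lemma 2.3, choose $R$ with $\kappa_0R>\kappa+1$, and put
$$h_P(x)=e^xP\Big(-x\frac d{dx}\Big)\big[x^4g(Rx)\big],\qquad\Phi(w)=\frac{G(w+4)e^{-\sqrt{w+4}}}{R^{w+4}\,\Gamma(w)}.$$
The bounds on $g$ give $h_P\in\mathcal H_\kappa$. The operator $-x\,d/dx$ multiplies a Mellin transform by $w$, which gives the formula for $\langle h_P\rangle_n$. ∎

The function $W_A$ below is the classical scale function of ruin theory; see [18], [4].

**Lemma 2.5.** *For every input $A$ there are $c<1$ and a nondecreasing function $W_A$ with $1\le W_A(x)\le Ce^{cx}$, such that $\widehat W_A=1/\psi_A$ and $Q_n(A)=\langle W_A\rangle_n$.*

**Proof.** The transform of $\bar A$ is $(1-\alpha(s))/s=1-\psi_A(s)/s$. It is less than one at $s=1$, and hence at some $s=c\in(0,1)$. Therefore
$$W_A(x)=1+\sum_{k\ge1}\int_0^x\bar A^{*k}(y)\,dy$$
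has transform $1/\psi_A(s)$ for $\operatorname{Re}s\ge c$. Monotonicity gives $W_A(x)\le c\,\widehat W_A(c)e^{cx}$. Now compare (1.1) with (2.1). ∎

Write $E_\lambda(x)=1-e^{-\lambda x}$ for the Poisson input of rate $\lambda$.

**Lemma 2.6.** *Let $\lambda>0$ and $h\in\mathcal H_{\lambda+2}$. For all real $\theta$ of sufficiently small modulus there is an input $B$ with mean $1/\lambda$ such that $1/\psi_B=1/\psi_{E_\lambda}+\theta\hat h$. Equivalently,*
$$Q_n(B)=Q_n(E_\lambda)+\theta\langle h\rangle_n,\qquad n\ge1.\tag{2.3}$$
*If $\hat h$ is rational, then $B$ is of phase type.*

**Proof.** Put $k=h''+(\lambda-1)h'$ and $\ell=k-k'$. The conditions at zero give $\hat k=s(s+\lambda-1)\hat h$ and $\hat\ell=(1-s)\hat k$. Since $\psi_{E_\lambda}(s)=s(s+\lambda-1)/(s+\lambda)$, we need
$$\psi_B(s)=\frac{s(s+\lambda-1)}{s+\lambda+\theta\hat k(s)}.\tag{2.4}$$
This means that the Laplace–Stieltjes transform of $B$ must be
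$$\beta(s)=\frac{\lambda+\theta\hat\ell(s)}{s+\lambda+\theta\hat k(s)}.$$

For small $\theta$ the equation $\nu=\lambda+\theta\hat k(-\nu)$ has a solution $\nu=\lambda+O(\theta)$ in $(0,\lambda+1)$, by the intermediate value theorem. Put $f(x)=\int_x^\infty e^{\nu(t-x)}k(t)dt$. Then $f(x)=O(e^{-(\lambda+2)x})$ uniformly in $\theta$, and $\hat f(s)=(\hat k(-\nu)-\hat k(s))/(s+\nu)$. Hence
$$s+\lambda+\theta\hat k(s)=(s+\nu)(1-\theta\hat f(s)).$$

The norms of $f$ and $\ell$ in the convolution algebra $L^1((0,\infty),e^{\nu x}dx)$ are bounded uniformly in $\theta$. The geometric series in this algebra gives $(\lambda+\theta\hat\ell)/(1-\theta\hat f)=\lambda+\hat\varphi$ with $\|\varphi\|=O(\theta)$. So $\beta$ is the transform of the continuous function
$$e^{-\nu x}\Big(\lambda+\int_0^xe^{\nu t}\varphi(t)\,dt\Big),$$
which is positive once $\|\varphi\|<\lambda$. As $\hat k(0)=0$, the right side of (2.4) vanishes at zero with derivative $1-1/\lambda$. Thus we have a probability density with mean $1/\lambda$.

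If $\hat h$ is rational, so is $\beta=(\lambda+\hat\varphi)/(s+\nu)$, and $-\nu$ is its only pole in $\operatorname{Re}s\ge-\nu$. O'Cinneide [16] proved that a distribution is of phase type if it has a continuous positive density on $(0,\infty)$ and a rational transform with a unique pole of maximal real part. This applies to $B$. ∎

The proof of the last lemma adapts the argument by which Barlow, Marshall and Proschan [5] showed that convolution preserves increasing failure rate.

**Lemma 2.7.** *For every input, $Q_n$ is nondecreasing. For any inputs $A,B$, the coefficients of*
$$\sum_{n\ge0}c_nz^n=\frac{1-z}{\psi_A(1-z)\psi_B(1-z)}$$
*are positive, and $c_{n+1}/c_n$ is nonincreasing.*

**Proof.** Put $a_n=Q_{n+1}(A)$ for $n\ge0$, $a_n=0$ for $n<0$, and $a_n'=a_n-a_{n-1}$. Write $\alpha(1-z)=\sum r_jz^j$. By (1.1), $a_0=1/r_0$ and $a_n=\sum_jr_ja_{n+1-j}$ for $n\ge0$.

Consider the random walk with steps $1-j$ taken with probabilities $r_j$. Optional stopping gives Takács' ruin formula [18]: $a_n=\pi_na_{n+1}$, where $\pi_n>0$ is the probability that the walk started at $0$ reaches $1$ before falling below $-n$. Hence $a_n$ is positive and nondecreasing for $n\ge0$, and $a_{n-1}/a_n$ is nondecreasing. It follows that
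$$Y_a(i,j):=a_ia'_{j-1}-a_{i-1}a'_j\ge0\qquad(i<j).$$
This is clear for $i\le0$. For $i\ge1$, multiply the inequalities $a_j'/a_j\le a'_{j-1}/a_{j-1}$ and $a_{i-1}/a_i\le a_{j-1}/a_j$.

Define $b_n,b_n',Y_b$ in the same way for $B$. Then $c_n=\sum_ia_{n-i}b_i'>0$. The Cauchy–Binet formula, followed by summation by parts in $i$, gives for $n\ge1$
$$\begin{aligned}c_n^2-c_{n-1}c_{n+1}&=\sum_{i<j}(a_{n-i}a_{n+1-j}-a_{n+1-i}a_{n-j})\big(Y_b(i,j)-Y_b(i-1,j)\big)\\&=\sum_{i<j}Y_a(n+1-j,\,n+1-i)\,Y_b(i,j)\ \ge\ 0.\end{aligned}$$
The sums are finite, and there is no boundary term because the first factor in the first line vanishes at $i=j$. ∎

## 3. The main results on comparison of loss probabilities

We begin with the description of all patterns.

**Theorem 3.1.** *A nonzero sequence $\varepsilon$ with values in $\{-1,0,1\}$ is the pattern of a pair of inputs if and only if $Z(\varepsilon)$ is thin. In that case, for any $\lambda>0$ and $\delta\in(0,1)$, it is the pattern of a pair $(E_\lambda,B)$ in which $B$ has mean $1/\lambda$ and*
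$$\frac1{p_n(B)}-\frac1{p_n(E_\lambda)}=O(\delta^n).\tag{3.1}$$

**Proof.** By Lemma 2.5 the pattern of $(A,B)$ is $\operatorname{sign}\langle W_B-W_A\rangle_n$. Necessity follows from Lemma 2.4(a).

Conversely, apply Lemma 2.4(b) with $Z=Z(\varepsilon)$, $\kappa=\max(\lambda+2,1/\delta)$ and $P=1$. Lemma 2.6 gives an input $B$ with mean $1/\lambda$ and
$$Q_n(B)-Q_n(E_\lambda)=\theta\Phi(n),\tag{3.2}$$
where $\theta\ne0$ may have either sign. The right side vanishes exactly when $\varepsilon_n=0$.

Let $n<n'$ be successive indices of nonzero terms of $\varepsilon$. The number of nodes between them is $n'-n$ if $\varepsilon_n\varepsilon_{n'}=(-1)^{n'-n}$, and $n'-n-1$ otherwise. The zeros of $\Phi$ are simple, so in both cases $\operatorname{sign}\Phi(n)\Phi(n')=\varepsilon_n\varepsilon_{n'}$. One choice of the sign of $\theta$ therefore gives the pattern $\varepsilon$. Finally, $\langle h\rangle_n=O((1+\kappa)^{-n})$ for $h\in\mathcal H_\kappa$, which gives (3.1). ∎

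Say that a set $S$ of positive integers *determines the input* within a class if any two inputs of that class with $p_n(A)=p_n(B)$ for all $n\in S$ coincide.

**Theorem 3.2.** *The set $S$ determines the input within the class of all inputs if and only if $S$ is thick. If $S$ is thin, then for every $\lambda>0$ there is an input $B$ with mean $1/\lambda$ such that $p_n(B)=p_n(E_\lambda)$ precisely for $n\in S$.*

**Proof.** If two different inputs tie on $S$, then $S$ is contained in the node set of their pattern, which is thin. If $S$ is thin, the construction (3.2) with $Z=S$ gives the required $B$. ∎

So the odd buffer sizes determine the input, and they still do after finitely many are discarded. The odd composite sizes do not, since by Mertens' theorem $\Psi(r)$ is then of order $r/\log^2r$. Both sets have density $1/2$.

For phase-type inputs the number $1/2$ reappears, but it measures residue classes.

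**Theorem 3.3.** *The set $S$ determines the input within the class of phase-type inputs (of unrestricted order) if and only if, for every $q\ge1$, it meets at least $q/2$ residue classes modulo $q$.*

**Proof.** Suppose that two different phase-type inputs tie on $S$. By (1.1), $Q_n(A)-Q_n(B)$ has a rational generating function. The Skolem–Mahler–Lech theorem [13] states that the zero set of such a sequence differs by a finite set from a union of $k\ge0$ residue classes modulo some $q$. For this union $\Psi(r)$ is of order $r^{2k/q}$, so Theorem 3.2 forces $k<q/2$. Let $k_0$ be the number of points of $S$ outside these classes. Modulo $qM$, the set $S$ meets at most $kM+k_0$ classes, which is less than $qM/2$ for large $M$.

Conversely, let $S$ be contained in the classes $n_1,\dots,n_k$ modulo $q$, with $k<q/2$. Expand
$$T(w)=\prod_{j=1}^k\sin\frac{\pi(w-n_j)}q=\sum_\tau v_\tau e^{i\tau w},\qquad|\tau|\le\frac{\pi k}q<\frac\pi2,\quad v_{-\tau}=\overline{v_\tau}.$$
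Fix $\lambda>0$, take $R$ with $R\cos(\pi k/q)>\lambda+3$, and put
$$h(x)=x^4e^x\sum_\tau v_\tau e^{-4i\tau}\exp(-Re^{-i\tau}x).$$
Then $h\in\mathcal H_{\lambda+2}$, its transform is rational, and
$$\langle h\rangle_n=n(n+1)(n+2)(n+3)R^{-n-4}\,T(n).$$
Lemma 2.6 gives a phase-type input that ties with $E_\lambda$ precisely on the $k$ classes. ∎

The very sparse set $\{j!+j:j\ge1\}$ meets every residue class, so it determines a phase-type input. The primes meet only 11 classes modulo 30, so they do not. As an explicit instance of the construction, for every small $\theta$ there is a phase-type input of load one with
$$\frac1{p_n}=n+1+\theta\,n(n+1)(n+2)(n+3)\,10^{-n}\sin\frac{\pi n}3 .$$

We next relate the pattern to the crossings of the distribution functions. The two loads in the following theorem may differ.

**Theorem 3.4.** *Let $A\ne B$ be inputs such that, for some $x_0>0$, $A(x)\ge B(x)$ for $x<x_0$ and $A(x)\le B(x)$ for $x>x_0$. If $p_n(A)\le p_n(B)$ for some $n$, then $p_{n'}(A)<p_{n'}(B)$ for all $n'>n$.*

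*In particular, an input whose loss probabilities agree with those of a deterministic input at two different buffer sizes is that deterministic input.*

**Proof.** Put $D_n=Q_n(B)-Q_n(A)$ and $g_k=\langle A-B\rangle_k$. Integration by parts shows that $\psi_A(s)-\psi_B(s)$ is $s$ times the Laplace transform of $A-B$. Hence, with $c_n$ as in Lemma 2.7,
$$D_n=\sum_{k=1}^ng_kc_{n-k}.$$
The numbers
$$(k-1)!\,x_0^{1-k}g_k=\int_0^\infty(x/x_0)^{k-1}e^{-x}(A(x)-B(x))\,dx$$
decrease strictly in $k$, because $(x/x_0-1)(A(x)-B(x))$ is nonpositive and is negative on a set of positive measure.

Suppose that $D_n\le0$. There is then a least $l\le n$ with $g_l\le0$, and $g_k<0$ for all $k>l$. Put $\eta=c_{n+1-l}/c_{n-l}$. By Lemma 2.7 the ratio $c_{n+1-k}/c_{n-k}$ is at most $\eta$ for $k<l$ and at least $\eta$ for $l\le k\le n$. In both cases $g_kc_{n+1-k}\le\eta g_kc_{n-k}$. Summing,
$$D_{n+1}\le\eta D_n+g_{n+1}c_0<0,$$
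and induction proves the first assertion.

If $B$ is concentrated at $x_0$, every $A\ne B$ satisfies the hypothesis, so two ties are impossible. ∎

No bound of this kind survives a second crossing.

**Theorem 3.5.** *There are inputs $A,B$ with equal means such that $A(x)-B(x)$ changes sign at most twice, while $p_n(A)-p_n(B)$ changes sign infinitely often.*

**Proof.** First let $A$ be a finitely supported input with mean $\gamma<1$, and put $r_A(z)=\alpha(1-z)$. By convexity, the real roots of $r_A(z)=z$ are $1$ and a number $\zeta_A>1$, and $r_A(z)<z$ exactly between them.

The sequence $Q_n(A)$ is nondecreasing and tends to $1/(1-\gamma)$ by [1, Theorem 3.1]. So $e_n(A)=1/(1-\gamma)-Q_n(A)\ge0$. The generating function
$$\sum_{n\ge1}e_n(A)z^{n-1}=\frac1{(1-\gamma)(1-z)}-\frac1{r_A(z)-z}$$
is regular on $[0,\zeta_A)$ and has a pole at $\zeta_A$. By Pringsheim's theorem its radius of convergence is $\zeta_A$. For two such inputs with equal means, therefore,
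$$\zeta_A<\zeta_B\quad\Longrightarrow\quad p_n(A)>p_n(B)\ \text{ for infinitely many }n.\tag{3.3}$$

Call a pair of finitely supported inputs *admissible* if

- their means are equal and less than $3/4$;
- $A$ has a strictly larger second moment than $B$;
- the measure $dA-dB$ is carried by $\{\frac14,\frac12,\frac34\}\cup(1,\infty)$, is nonnegative at $\frac14$, and is nonpositive on $(1,\infty)$.

By the last condition, $A-B$ is constant on $[\frac12,\frac34)$ and nonnegative elsewhere, so it changes sign at most twice. Writing $\delta_x$ for the unit mass at $x$, the pair $(\frac12\delta_{1/4}+\frac12\delta_{3/4},\,\delta_{1/2})$ is admissible.

Given an admissible pair and a large $L$, put
$$A'=(1-L^{-3})A+L^{-3}A^*,\qquad B'=(1-L^{-3})B+L^{-3}B^*,$$
with one of two choices:

(I) $A^*=B^*=\delta_L$.

(II) $A^*=\delta_{3/4}$, and $B^*$ is the distribution on $\{\frac12,L\}$ with mean $\frac34$.

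In either case the second moments change by $o(1)$, and the measures change by $O(L^{-2})$ in the total variation norm weighted by $1+x$. So $(A',B')$ is admissible for large $L$. Also $B'$ has mass at least $L^{-4}/4$ at $L$. Hence $r_{B'}(z)\to\infty$ for each $z>1$, and $\zeta_{B'}\to1$ as $L\to\infty$.

In case (I), $r_{A'}-r_{B'}=(1-L^{-3})(r_A-r_B)$. By the moment conditions this is positive on a fixed open interval with left endpoint $1$. Evaluating at $\zeta_{B'}$ gives $\zeta_{A'}<\zeta_{B'}$ for large $L$. In case (II), fix $z_0\in(1,\zeta_A)$. For large $L$ we have $r_{A'}(z_0)<z_0$, so $\zeta_{A'}>z_0>\zeta_{B'}$.

Apply (I) and (II) alternately. After step $k$, use (3.3) to choose $n_k>n_{k-1}$ at which the difference of the loss probabilities has sign $(-1)^{k+1}$. By (1.1), each $p_n$ is continuous in total variation. We may therefore take the successive values of $L$ so large that the changes are summable in the weighted norm and all the chosen strict inequalities persist in the limit. The limiting inputs have equal means and satisfy the condition on $dA-dB$. ∎

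Finally, consider $m\ge2$ servers, each of rate $1/m$. Let $p_n^{(m)}(A)$ be the loss probability with $n-1$ waiting places, $n\ge1$, and define patterns as before.

**Theorem 3.6.** *Let $m\ge2$.*

*(a) Every nonzero pattern of two $m$-server systems has a thin node set.*

*(b) Let $\varepsilon$ be a nonzero sequence with thin node set, and let $\lambda>0$. There is an input $B$ with mean $1/\lambda$ such that the $m$-server pattern of $(E_\lambda,B)$ equals $\varepsilon_n$ for all sufficiently large $n$ and vanishes whenever $\varepsilon_n=0$.*

*(c) The values $p_n^{(m)}(A)$, $n\in S$, determine the whole sequence $p_n^{(m)}(A)$ for every input $A$ if and only if $S$ is thick.*

**Proof.** In the system with unlimited waiting room, start just after an arrival with $k$ customers present. Let $t_k$ be the mean number of further arrivals up to and including the first that finds $k$ customers. It is finite, since from every lower state this level can be reached with positive probability. If the capacity is $k\ge m$, then $t_k$ is the mean number of arrivals from one loss to the next. Hence $1/p_n^{(m)}=t_{m+n-1}$.

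Let $\Theta_{j,k}$ be a sum of independent exponential variables with rates $d_i=\min(i,m)/m$, $j\le i\le k$. Starting from $k$, the next arrival finds fewer than $j$ customers with probability $\mathsf E\bar A(\Theta_{j,k})$. The number found by successive arrivals rises by at most one at a time, so
$$t_k=1+\sum_{j=1}^kt_j\,\mathsf E\bar A(\Theta_{j,k}).\tag{3.4}$$

For $k<m$, the density $f_{j,k}$ of $\Theta_{j,k}$ is a linear combination of the functions $e^{-d_iy}$, $i<m$. Define $b_i$ and the bounded function $\chi$ by
$$\sum_{j=1}^{m-1}t_jf_{j,m-1}(y)=\sum_{i=1}^{m-1}b_ie^{-d_iy},\qquad\chi(x)=1+\sum_{i=1}^{m-1}b_i\int_0^\infty e^{-d_iy}\bar A(x+y)\,dy.$$
By (3.4), the $b_i$ depend on $A$ only through $\psi_A(d_1),\dots,\psi_A(d_{m-1})$. For $k=m+n-1$, equation (3.4) reads
$$t_{m+n-1}=\langle\chi\rangle_n+\sum_{i=1}^nt_{m+i-1}\langle\bar A\rangle_{n-i+1}.$$
Take generating functions, with $s=1-z$. Since $\bar A$ has transform $1-\psi_A(s)/s$, we get
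$$\sum_{n\ge1}\frac{z^{n-1}}{p_n^{(m)}(A)}=\frac{s\hat\chi(s)}{\psi_A(s)}=\sum_{i=1}^{m-1}\frac{b_i}{s-d_i}+\frac{N(s)}{\psi_A(s)},\tag{3.5}$$
where
$$N(s)=1-\sum_{i=1}^{m-1}\frac{b_i\psi_A(d_i)}{d_i}\,\frac s{s-d_i}.$$

(a) The middle term of (3.5) is the transform of $\int_{[0,x]}\chi(x-y)\,dW_A(y)$, where $dW_A$ has a unit atom at zero. This function is $O(e^{cx})$ with $c<1$. Lemma 2.4(a) applies to the difference of two such functions.

(b) Take $A=E_\lambda$. Equation (3.4) gives $\chi(0)=t_{m-1}$, and the definition of the $b_i$ at $y=0$ gives $\sum b_i=t_{m-1}d_{m-1}$. Thus
$$N(\infty)=\chi(0)-\sum b_i=t_{m-1}/m\ne0,$$
and $N$ has at most $m-1$ zeros, counted with multiplicity.

Choose $\kappa\ge\lambda+2$ so that these zeros lie in $\operatorname{Re}s>-\kappa$, and apply Lemma 2.4(b) with $Z=Z(\varepsilon)$. Choose a real polynomial $P\ne0$ such that $\hat h_P$ vanishes to order at least $m$ at each zero of $N$ and at $d_1,\dots,d_{m-1}$. This is possible because there are only finitely many linear conditions.

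We claim that $\hat h_P/N=\hat g$ for some $g\in\mathcal H_\kappa$. Suppose that a complex-valued $h$ satisfies the conditions defining $\mathcal H_\kappa$, and that $\hat h(\omega)=0$ with $\operatorname{Re}\omega>-\kappa$. Then $\hat h(s)/(s-\omega)$ is the transform of
$$\tilde h(x)=\int_0^xe^{\omega(x-t)}h(t)\,dt=-\int_x^\infty e^{\omega(x-t)}h(t)\,dt.$$
The second expression and the equation $\tilde h'=\omega\tilde h+h$ show that $\tilde h$ satisfies the same conditions. Expanding $1/N$ in partial fractions proves the claim; $g$ is real because its transform is real on the real axis.

Apply Lemma 2.6 to $g$. Since $\hat g(d_i)=0$, formula (2.4) gives $\psi_B(d_i)=\psi_{E_\lambda}(d_i)$ for $i<m$. So $B$ and $E_\lambda$ have the same $b_i$ and $N$, and (3.5) yields
$$\frac1{p_n^{(m)}(B)}-\frac1{p_n^{(m)}(E_\lambda)}=\theta P(n)\Phi(n).$$
As in Theorem 3.1, $\operatorname{sign}\Phi(n)$ is either $\varepsilon_n$ for all $n$ or $-\varepsilon_n$ for all $n$. The sign of $P(n)$ is eventually constant and nonzero, so a suitable sign of $\theta$ proves (b).

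(c) Ties on a thick set force the zero pattern, by (a). For thin $S$, use the construction in (b) with $Z=S$. ∎

## 4. Discussion

That the whole sequence $p_n$ determines the input is immediate from Miyazawa's formula. Theorems 3.2 and 3.3 identify exactly which parts of the sequence suffice. The comparison theorems of [14] and [15] give inequalities in one direction for all $n$. Theorem 3.1 describes all patterns, and Theorem 3.4 covers pairs of unequal loads whose order may reverse. Theorem 3.5 shows that its hypothesis cannot be relaxed to two crossings. We know of no earlier version of Theorems 3.1–3.6.

The asymptotic formulas of [1], [8] cannot detect the patterns constructed in Theorem 3.1. By (3.1), the two reciprocal loss sequences can be made to differ by less than any prescribed geometric rate.

The integral test (1.2) is due to Fuchs, as is the use of the product $H_\Lambda$ to construct functions with prescribed zeros. What is added here is the passage from zeros to arbitrary sign sequences and, in Lemma 2.6, the solution of the nonlinear relation (1.1) by a probability distribution. Once Lemma 2.7 is known, the last step of Theorem 3.4 is the standard variation diminishing argument of order two (Karlin [11]). Recurrences for mean numbers of arrivals until a loss, related to (3.4), appear in [2].

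The results also apply to the $M/GI/1$ queue with unit arrival rate, service distribution $A$ of mean $\rho$, and $n\ge1$ waiting places. The mean number served in a busy period is then $Q_n(A)$ (see [3, Section 2]), so the loss probability is $1-Q_n/(1+\rho Q_n)$. This decreases strictly in $Q_n$. Theorems 3.1–3.3 therefore hold for service distributions with a common prescribed mean.

Our uniqueness statements concern exact values of the loss probabilities and say nothing about numerical stability. For $m\ge2$, Theorem 3.6 does not prescribe the initial signs of a pattern, and we have not proved that the whole loss sequence determines the input.
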